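\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\qo}{q_{\mathrm{opt}}}
\newcommand{\eu}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Broadcast gossip averaging algorithms:\\ which mixing parameters are Pareto optimal?}
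\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In broadcast gossip averaging, a node gives weight $q$ to each value it receives. Frasca and Fagnani observed that on complete graphs, and on rings in the large-network approximation, every $q$ is Pareto optimal for speed and asymptotic error. We study this trade-off on arbitrary strongly connected networks, with and without collisions. The error is a power series in $q$ with nonnegative coefficients, and the logarithm of the mean square spectral gap is concave in $\log q$. Hence the Pareto optimal parameters are those up to a threshold $\qo\ge1/\eu$. We prove that $\qo=1$ if and only if the rate at $q=1$ equals an explicit cut probability. Without collisions, a symmetric graph with this property must be a join. With collisions, the only regular symmetric graphs with it are complete. On large symmetric graphs of bounded degree (regular, if there are collisions), $\qo$ tends to one exactly when the algebraic connectivity tends to zero. On $m$-dimensional toroidal lattices with $N$ nodes and a fixed symmetric neighborhood, $1-\qo$ has order $N^{-\min\{1/2,\,2/m\}}$.
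\end{abstract}

\section{Introduction}
The nodes of a wireless network can estimate the average of their measurements by a very simple rule. From time to time a node broadcasts its state, and whoever receives the message moves its own state a fraction $q$ of the way toward the received value. In the Broadcast Gossip Algorithm (BGA) one node speaks at a time. In the Collision Broadcast Gossip Algorithm (CBGA) of Frasca and Fagnani~\cite{FF}, nodes speak independently and simultaneous messages destroy each other. Both algorithms reach a consensus, but on a random value. The choice of $q$ therefore affects two objectives: the mean square rate of convergence $R$ and the asymptotic error $\tr B$.

A remark in~\cite{FF} compares these objectives for the BGA on complete graphs and, in the approximation of large size, on rings. In both cases a larger $q$ gives more speed and less accuracy, so that every $q$ is Pareto optimal. We ask whether this is a general feature of broadcast gossip. On which networks is every $q$ Pareto optimal, and which values should be discarded on the others?

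Our first contribution describes the Pareto set of both algorithms on every strongly connected network. The error increases strictly with $q$, and the rate has a single local minimum $\qo\in[1/\eu,1]$. The Pareto optimal values are those with $q\le\qo$. As a by-product, asymptotic unbiasedness does not depend on the fixed value of $q\in(0,1)$.

Our second contribution is a criterion for $\qo=1$. At $q=1$ the nodes just copy what they hear, and disagreement survives at least as long as two groups of nodes hear nothing from outside. We prove that $\qo=1$ exactly when this elementary obstruction gives the true rate. This is rare. For the BGA on a symmetric graph it requires diameter at most two, and for the CBGA on a regular symmetric graph it requires completeness. In particular it fails on every ring with at least five nodes.

Our third contribution locates $\qo$ on large symmetric graphs of bounded degree, assumed regular in the case of the CBGA. The discarded interval shrinks to a point if and only if the algebraic connectivity vanishes. On toroidal lattices its length has order $N^{-1/2}$ up to dimension four, and $N^{-2/m}$ in dimension $m\ge4$. This explains why the interval is invisible in the approximation used in~\cite{FF}. The same analysis proves the two expansions of the rate on rings which were inferred there from numerical computations.

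\subsection*{Related works}
The mean square framework comes from Fagnani and Zampieri~\cite{FZ08}. For the BGA on symmetric graphs, the estimates in~\cite{Aysal,FF} give
\begin{equation}\label{eq:old}
2q(1-q)\lambda_1/N\le 1-R\le 2q\lambda_1/N,
\end{equation}
where $\lambda_1$ is the algebraic connectivity. The two sides peak at $q=1/2$ and at $q=1$, so they do not decide our question. Aysal et al.~\cite{Aysal} select $q$ by optimizing a one-step bound, which on large sparse graphs gives $q\approx1/2$. For pairwise exchange models, Kim, Quattropani and Sau~\cite{KQS} compare the relaxation of higher moments with that of the mean on arbitrary graphs, up to a constant factor and in some models exactly. We know of no earlier result on the shape of $q\mapsto R$ for broadcast gossip on general networks.

Concerning the error, Frasca and Hendrickx~\cite{FH} proved general upper bounds for algorithms that preserve the expected average. Their bounds increase with $q$, whereas we need the monotonicity of the error itself. Our series for it is analogous to a noise stability expansion. For the voter model with single-edge updates, noise stability was computed explicitly in~\cite{AABP}.

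Several of our tools are classical. The convexity argument is that of Kingman~\cite{Kingman}, applied to positive maps on matrices. The use of an idempotent of minimal rank comes from the representation theory of finite monoids~\cite{Steinberg}. On Cayley graphs we view the mean square dynamics as a local perturbation of a convolution, as in~\cite{FF,FZ09}.

\subsection*{Paper structure}
Section~\ref{sec:statement} states the problem and Section~\ref{sec:tools} develops the tools. Section~\ref{sec:pareto} describes the Pareto set, Section~\ref{sec:rigid} characterizes the case $\qo=1$, and Section~\ref{sec:large} treats large networks. Section~\ref{sec:conclusion} concludes.

\subsection*{Notations and preliminaries}
The graph $\G$ has node set $\V$, with $|\V|=N\ge2$. It is strongly connected and has no loops. If $\G$ is symmetric, $u\sim v$ denotes adjacency, $d_u$ is the degree of $u$, and $\neigh[u]$ consists of $u$ and its neighbors. In that case $\Delta$ is the largest degree, $\kappa$ is the vertex connectivity, and $L$ is the Laplacian, with pseudoinverse $L^+$ and extreme positive eigenvalues $\lambda_1\le\lambda_{\max}\le2\Delta$. The \emph{join} of two disjoint graphs is obtained by adding all the edges between them.

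We write $\1$ for the all-ones vector, $\Omega=I-N^{-1}\1\1^*$, and $\sr$ for the spectral radius. Hermitian matrices are compared in the semidefinite order, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Both $a\asymp b$ and $a=\Theta(b)$ mean that $a/b$ lies between two positive constants.

\section{Broadcast gossip algorithms and their design}\label{sec:statement}
We identify a map $F:\V\to\V$ with the stochastic matrix defined by $(Fx)_u=x_{F(u)}$.

\begin{definition}
A \emph{copying scheme} is a sequence $F_0,F_1,\dots$ of independent copies of a random map $F$, such that $\Exp[F]$ is irreducible and $F$ is non-injective with positive probability. The associated algorithm with \emph{mixing parameter} $q$ is
\[
x(t+1)=P(t)x(t),\qquad P(t)=I-qL(t),\qquad L(t)=I-F_t .
\]
\end{definition}

The two algorithms of~\cite{FF} arise from copying schemes.
\begin{description}
\item[BGA.] A node $v$ is drawn uniformly. We set $F(u)=v$ if $u$ is an out-neighbor of $v$, and $F(u)=u$ otherwise.
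\item[CBGA.] Each node is active independently with probability $p\in(0,1)$. We set $F(u)=v$ if $u$ is inactive and $v$ is its only active in-neighbor, and $F(u)=u$ otherwise.
\end{description}
Throughout the paper $p$ is given and $q$ is the design variable.

Let $Q(t)=P(t-1)\cdots P(0)$. For $q\in[0,1]$, the \emph{rate} is
\[
R(q)=\sup_{x(0)}\limsup_{t\to\infty}\big(\Exp\|\Omega x(t)\|^2\big)^{1/t}.
\]
If $0<q<1$, every $P(t)$ has a positive diagonal. By irreducibility, some product of fixed length is then entrywise positive with positive probability. Hence $R(q)<1$, and $Q(t)\to\1\rho^*$ almost surely, for a random probability vector $\rho$. The mean square distance between the consensus value and the initial average is $x(0)^*B(q)x(0)$, where
\[
B(q)=\Exp\big[(\rho-N^{-1}\1)(\rho-N^{-1}\1)^*\big].
\]
As in~\cite{FF}, we measure the error by $\tr B(q)\in[0,1]$. A sequence of algorithms is \emph{asymptotically unbiased} if $\tr B\to0$.

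\begin{definition}
A value $q\in(0,1)$ is \emph{Pareto optimal} if no $q'\in(0,1)$ satisfies $R(q')\le R(q)$ and $\tr B(q')\le\tr B(q)$ with at least one strict inequality.
\end{definition}

\section{Mathematical models and techniques}\label{sec:tools}

\subsection{Mean square analysis}
A linear map on matrices is \emph{positive} if it preserves positive semidefiniteness. We use the following form of the Perron--Frobenius theorem. Part (i) is standard, and part (ii) is due to Evans and H{\o}egh-Krohn~\cite{EHK}.

\begin{proposition}[Positive maps]\label{prop:PF}
Let $\Phi$ be a positive map on the complex $n\times n$ matrices.
\begin{enumerate}
\item[(i)] We have $\sr(\Phi)=\lim_t(\tr\Phi^t(I))^{1/t}$. This number is an eigenvalue of $\Phi$ and of its adjoint, with positive semidefinite eigenvectors. If $M>0$ and $\Phi(M)\le cM$, then $\sr(\Phi)\le c$, and likewise with both inequalities reversed.
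\item[(ii)] Let $\Phi(M)=\Exp[T^*MT]$, where $T$ takes finitely many values and is \emph{irreducible}: its values have no common invariant subspace other than $0$ and $\C^n$. Then $\sr(\Phi)$ is an algebraically simple eigenvalue, and both eigenvectors in (i) are positive definite.
\end{enumerate}
\end{proposition}

We work in the space of matrices with $M=\Omega M\Omega$. These are the operators on $\1^\perp$, and $\Omega$ is their identity. On this space let $\LL_q(M)=\Exp[P(t)^*MP(t)]$. Since $\Exp\|\Omega x(t)\|^2=x(0)^*\LL_q^t(\Omega)x(0)$, we have $R(q)=\sr(\LL_q)$, and $R$ is continuous on $[0,1]$. With $\bar L=\Exp[L(t)]$,
\begin{equation}\label{eq:split}
\begin{gathered}
\LL_q=\mathrm{Id}-q\A+q^2\Gamma,\\
\A(M)=\bar L^*M+M\bar L,\qquad \Gamma(M)=\Exp[L(t)^*ML(t)].
\end{gathered}
\end{equation}
The maps $\Gamma$ and $\eu^{-s\A}:M\mapsto\eu^{-s\bar L^*}M\eu^{-s\bar L}$ are positive. By irreducibility $\Omega\eu^{-s\bar L}$ decays exponentially, so $\A^{-1}=\int_0^\infty\eu^{-s\A}ds$ is positive as well.

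At $q=1$ the rate has a combinatorial description. On ordered pairs of distinct nodes, define the substochastic matrix
\[
K_{(y,z),(y',z')}=\Pr[F(y)=y',\,F(z)=z'].
\]

\begin{lemma}[Pure copying]\label{lem:copy}
We have $R(1)=\sr(K)$ and $R(1)\ge\sr(\Omega\,\Exp[F])$.
\end{lemma}
\begin{proof}
At $q=1$ the rows of $Q(t)$ are canonical basis vectors. Rows $y$ and $z$ differ with probability $(K^t\1)_{(y,z)}$. Thus $\Exp\|\Omega Q(t)\|^2=N^{-1}\1^*K^t\1$, which gives the first claim. Since $Q(t)$ ranges in a fixed finite set, $\|\Omega Q(t)\|\le c\|\Omega Q(t)\|^2$ for a constant $c$. Hence $\|\Omega\,\Exp[F]^t\|\le c\,\Exp\|\Omega Q(t)\|^2$, which gives the second.
\end{proof}

\subsection{Irreducible blocks}
The values of $F$ act on the quotient $\C^\V/\C\1$. Choose a basis in which they are all block triangular, with irreducible diagonal blocks $T_1(F),\dots,T_\ell(F)$. For a random matrix $T$, let $r_T(q)$ be the spectral radius of
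\[
\Phi_q(M)=\Exp\big[((1-q)I+qT)^*M((1-q)I+qT)\big].
\]
Then
\begin{equation}\label{eq:blocks}
R(q)=\max_j r_{T_j}(q).
\end{equation}
Indeed, $\LL_q$ is block triangular, with one diagonal block for each pair $(i,j)$. The block $(j,j)$ has spectral radius $r_{T_j}(q)$. By the Cauchy--Schwarz inequality applied to its powers, the block $(i,j)$ has spectral radius at most $(r_{T_i}(q)r_{T_j}(q))^{1/2}$.

Call $T$ \emph{binary} if it is a scalar with values in $\{0,1\}$. In that case
\begin{equation}\label{eq:binary}
r_T(q)=s+(1-s)(1-q)^2,\qquad s=\Pr[T=1].
\end{equation}
There are finitely many maps on $\V$, so the values of each $T_j$ generate a finite monoid. This has the following consequence, on which Section~\ref{sec:rigid} rests.

\begin{lemma}[Slope at $q=1$]\label{lem:slope}
Let $T$ be an irreducible random $n\times n$ matrix whose values generate a finite monoid $\T\ni I$. Then $r_T$ is differentiable at $1$ and $r_T'(1)\ge0$. Equality holds if and only if $T$ is binary.
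\end{lemma}
\begin{proof}
\emph{Step 1: a compression with unitary values.}
By Burnside's theorem, $\T$ spans all $n\times n$ matrices. Let $U_0\in\T$ be nonzero and of minimal rank $k$. There is $U\in\T$ with $\tr(UU_0)\ne0$, so $UU_0$ is not nilpotent. As $\T$ is finite, some power of $UU_0$ is an idempotent $\Pi$ of rank $k$.

By minimality of $k$, every nonzero element of $\Pi\T\Pi$ is invertible on the range of $\Pi$. These elements form a finite group, which is unitary in a suitable basis of that range. Let the columns of $D$ be this basis, and write $\Pi=DC$ with $CD=I_k$. For $U\in\T$ put $[U]=CUD$. Then
\begin{equation}\label{eq:bracket}
[U]\text{ is zero or unitary of finite order},\qquad [U\Pi U']=[U][U'].
\end{equation}

\emph{Step 2: the Perron eigenvectors.}
Let $\mathcal Y=C\T\setminus\{0\}$ and $\mathcal Z=\T D\setminus\{0\}$. Consider the chain $Y\mapsto YT$ on the finite set $\mathcal Y$, killed at $0$. Every state can be reached from $C$. Conversely, if $CU\neq0$, there is $U'\in\T$ with $[UU']\ne0$, because $\T$ spans all matrices. Then $C(UU'\Pi)^j=[UU']^jC=C$ for some $j\ge1$, so $C$ can be reached from $CU$.

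The transition matrix of this chain is thus irreducible, and has a strictly positive left eigenvector $(\alpha_Y)$. It follows that $M=\sum_Y\alpha_YY^*Y$ is an eigenvector of $\Phi_1$. It is positive definite, again because $\T$ spans all matrices, so its eigenvalue is $r_T(1)$. The same argument for the chain $Z\mapsto TZ$ on $\mathcal Z$ gives the eigenvector $X=\sum_Z\beta_ZZZ^*$ of the adjoint, with all $\beta_Z>0$.

\emph{Step 3: the derivative.}
By Proposition~\ref{prop:PF}, $r_T(q)$ is an eigenvalue of $\Phi_q$, which is continuous in $q$ and simple at $q=1$. First order perturbation theory gives
\begin{align*}
\tr(XM)\,r_T'(1)&=\tr\big(X\,\Exp[2T^*MT-MT-T^*M]\big)\\
&=2\sum_{Y,Z}\alpha_Y\beta_Z\,\Exp\big[\|YTZ\|^2-\operatorname{Re}\tr\big((YZ)^*YTZ\big)\big].
\end{align*}
By~\eqref{eq:bracket}, each of $YZ$ and $YTZ$ is zero or unitary. So the quantity inside the expectation is nonnegative, and it vanishes only if $YTZ\in\{0,YZ\}$. In particular $r_T'(1)\ge0$.

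\emph{Step 4: equality.}
Suppose $r_T'(1)=0$. Then $[UTU']\in\{0,[UU']\}$ for all $U,U'\in\T$ and every value of $T$. That is, deleting a factor from a product with nonzero bracket leaves the bracket unchanged. Deleting all factors shows that every nonzero bracket is $I_k$. It also follows that $[UU']\ne0$ implies $[U]=[U']=I_k$. Conversely, if $[U]=[U']=I_k$, then $[U\Pi U']=I_k$, and deleting the factors of $\Pi$ gives $[UU']=I_k$.

Hence $[U]=\chi(U)I_k$ for a multiplicative function $\chi:\T\to\{0,1\}$. Therefore $CU(T-\chi(T)I)U'D=0$ for all $U,U'\in\T$, which forces $T=\chi(T)I$. By irreducibility $n=1$, and $T$ is binary. The converse follows from~\eqref{eq:binary}.
\end{proof}

\section{The Pareto set}\label{sec:pareto}
The results of this section hold for every copying scheme. We begin with the error.

\begin{proposition}[Expansion of the bias]\label{prop:bias}
There are positive semidefinite matrices $B_0,B_1,\dots$, independent of $q$ and with $B_1\ne0$, such that
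\[
B(q)=\sum_{k\ge0}q^kB_k,\qquad 0<q<1 .
\]
In particular, $\log\tr B$ is a strictly increasing convex function of $\log q$.
\end{proposition}
\begin{proof}
The vector $\rho^*$ has the law of $\tilde\rho^*P(0)$, where $\tilde\rho$ is a copy of $\rho$ independent of $P(0)$. Taking first moments shows that $\mu=\Exp[\rho]$ is the invariant probability vector of $\Exp[F]$, whatever $q$ is. Thus $B=B_0+\Sigma$, where $B_0=(\mu-N^{-1}\1)(\mu-N^{-1}\1)^*$ and $\Sigma$ is the covariance of $\rho$.

Taking second moments, and using $\mu^*\bar L=0$, gives
\[
\Sigma=\LL_q(\Sigma)+q^2H,\qquad H=\Exp[L(t)^*\mu\mu^*L(t)].
\]
Both $\Sigma$ and $H$ annihilate $\1$. By~\eqref{eq:split},
\[
\Sigma=qB_1+q\mathcal J(\Sigma),\qquad B_1=\A^{-1}(H),\quad \mathcal J=\A^{-1}\Gamma .
\]
Since $R(q)<1$, the matrix $M=\sum_t\LL_q^t(\Omega)$ exists and satisfies $M-q\mathcal J(M)=q^{-1}\A^{-1}(\Omega)$. Both $M$ and the right side are positive definite on $\1^\perp$, so $\sr(q\mathcal J)<1$. The expansion follows, with $B_k=\mathcal J^{k-1}(B_1)\ge0$.

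If $F$ is not injective, then $\mu^*F$ has a zero entry, whereas $\mu$ has none. Hence $H\ne0$ and $B_1\neq0$. Finally, a series $\sum_kc_k\eu^{ks}$ with $c_k\ge0$ is log-convex in $s$, by H\"older's inequality.
\end{proof}

\begin{corollary}[Unbiasedness does not depend on $q$]
For $0<q<q'<1$,
\[
\tr B(q)\le\tr B(q')\le\big(\tr B(q)\big)^{\log q'/\log q}.
\]
Hence a sequence of copying schemes which is asymptotically unbiased for one fixed $q\in(0,1)$ is so for all of them.
\end{corollary}
\begin{proof}
Letting $q\uparrow1$ in $\tr B(q)\le1$ gives $\sum_k\tr B_k\le1$. Now apply H\"older's inequality to the series for $\tr B(q')$.
\end{proof}

\begin{theorem}[Pareto set]\label{th:pareto}
For every copying scheme, $\log(1-R(q))$ is a concave function of $\log q$ on $0<q<1$. There is $\qo\in[1/\eu,1]$ such that $R$ is strictly decreasing on $[0,\qo]$ and strictly increasing on $[\qo,1]$. A value $q\in(0,1)$ is Pareto optimal if and only if $q\le\qo$.
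\end{theorem}
\begin{proof}
For $q\in(0,1]$ put $g(q)=(1-R(q))/q$ and $\mathcal D_q=q\Gamma-\A$, so that $\LL_q=\mathrm{Id}+q\mathcal D_q$. Since $R(q)$ is an eigenvalue of $\LL_q$, it is the one with the largest real part. Thus $-g(q)$ is the largest real part of an eigenvalue of $\mathcal D_q$. In the Duhamel series
\[
\eu^{t\mathcal D_q}=\sum_{k\ge0}q^k\int_{0\le t_1\le\dots\le t_k\le t}
\eu^{-(t-t_k)\A}\,\Gamma\cdots\Gamma\,\eu^{-(t_2-t_1)\A}\,\Gamma\,\eu^{-t_1\A}\,dt_1\cdots dt_k,
\]
every term is a positive map. By Proposition~\ref{prop:PF},
\begin{equation}\label{eq:growth}
-g(q)=\lim_{t\to\infty}\frac1t\log\tr\eu^{t\mathcal D_q}(\Omega),
\end{equation}
and the trace is a power series in $q$ with nonnegative coefficients. Consequently $G(s)=g(\eu^s)$ is concave on $(-\infty,0]$. It is positive for $s<0$, so $\log(1-R(\eu^s))=s+\log G(s)$ is concave too.

This last function is not constant on any interval, since otherwise $G(s)=c\,\eu^{-s}$ would be strictly convex there. As $R$ is continuous and $R(0)=1$, it has a unique minimizer $\qo\in(0,1]$ and is strictly monotone on either side of it.

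Concavity and $G(0)\ge0$ imply that $G(s)/|s|$ is nondecreasing on $s<0$. Since $|s|\eu^s$ increases strictly for $s\le-1$, so does
\[
1-R(\eu^s)=|s|\eu^s\cdot G(s)/|s|.
\]
Hence $\qo\ge1/\eu$. The last claim follows because $\tr B$ is strictly increasing.
\end{proof}

\begin{remark}[Abelian Cayley graphs]\label{rem:half}
For the BGA and the CBGA on an Abelian Cayley graph, $\qo\ge1/2$. Indeed, \eqref{eq:growth} then involves only translation invariant matrices. In the basis of the projections on the nontrivial characters, $\A$ is real diagonal and $\Gamma$ has nonnegative entries. The dominant eigenvalue $\varphi(u)$ of $\Gamma-u\A$ is convex in $u$, since the dominant eigenvalue of a matrix with nonnegative off-diagonal entries is convex in its diagonal~\cite{Cohen}. So $g(q)=-q\varphi(1/q)$ is concave in $q$. It follows that $g(q)/(1-q)$ is nondecreasing, and $1-R(q)=qg(q)$ increases on $(0,1/2]$.
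\end{remark}

\section{Networks where every parameter is Pareto optimal}\label{sec:rigid}
Define the \emph{cut probability} of a copying scheme by
\[
\sigma=\max_{S_0,S_1}\Pr[F(S_0)\subseteq S_0,\ F(S_1)\subseteq S_1],
\]
where $S_0,S_1$ range over disjoint nonempty sets of nodes. Take $q=1$, and let $x(0)$ be the indicator of $S_1$ for a maximizing pair. With probability at least $\sigma^t$, the state $x(t)$ is still $0$ on $S_0$ and $1$ on $S_1$. Hence $R(1)\ge\sigma$.

\begin{theorem}[Cut criterion]\label{th:cut}
For a copying scheme, every $q\in(0,1)$ is Pareto optimal if and only if $R(1)=\sigma$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:pareto}, the first property means $\qo=1$. Recall that the algebraic multiplicity of the eigenvalue $1$ of a stochastic matrix is the number of its closed classes.

Suppose $\qo=1$. If every block with $r_{T_j}(1)=R(1)$ had $r_{T_j}'(1)>0$, then \eqref{eq:blocks} would give $R(q)<R(1)$ for $q$ slightly below $1$. By Lemma~\ref{lem:slope}, one of these blocks, say $T$, is binary. Thus $R(1)=\Pr[E]$, where $E=\{T=1\}$. If $\Pr[E]=0$, then $R(1)=\sigma=0$. Otherwise the stochastic matrix $\Exp[F\mid E]$ has eigenvalue $1$ on $\C^\V/\C\1$, so it has two closed classes $S_0,S_1$. On $E$, the map $F$ almost surely preserves both. Hence $\sigma\ge\Pr[E]=R(1)$.

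Conversely, suppose $R(1)=\sigma$. We claim that some block is binary with $\Pr[T=1]=\sigma$. If $\sigma=0$, every block is zero by Proposition~\ref{prop:PF}(ii). Otherwise let $E$ be an event attaining the maximum that defines $\sigma$. The matrix $\Exp[F\mid E]$ has at least two closed classes. So there are a block $T$ and a vector $v\ne0$ with $\Exp[T\mid E]v=v$. Let $M>0$ be the Perron eigenvector of this block at $q=1$, and put $|w|^2=w^*Mw$. By Jensen's inequality,
\[
\sigma|v|^2\ge r_T(1)|v|^2
=\sigma\,\Exp\big[|Tv|^2\,\big|\,E\big]+\Exp\big[|Tv|^2\,;\,E^c\big]
\ge\sigma|v|^2 .
\]
Equality forces $Tv=v$ on $E$ and $Tv=0$ off $E$. By irreducibility, the claim follows.

Now \eqref{eq:blocks} and~\eqref{eq:binary} give $R(q)\ge\sigma+(1-\sigma)(1-q)^2\ge R(1)$ for all $q$. Hence $\qo=1$.
\end{proof}

\subsection{Broadcast without collisions}
We use two known facts about connected, non-complete, symmetric graphs. First, $\lambda_1\le\kappa\le\min_ud_u$~\cite{Fiedler}. Second, if $\lambda_1=\kappa$, then $\G$ is the join of a disconnected graph and a graph on $\kappa$ nodes~\cite{KMNS}.

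\begin{corollary}[BGA]\label{cor:BGA}
Consider the BGA on a symmetric graph $\G$. If $\G$ is complete, then $\qo=1$. Otherwise, $\qo=1$ if and only if $R(1)=1-\kappa/N$, and the following hold.
\begin{enumerate}
\item[(i)] If $\qo=1$, then $\lambda_1=\kappa$. In particular $\G$ is a join, its diameter is two, and $\Delta\ge N/2$.
\item[(ii)] If a largest component of the complement of $\G$ induces a disconnected subgraph of $\G$, then $\qo=1$.
\item[(iii)] If $\G$ is vertex-transitive, then $\qo=1$ if and only if $\lambda_1=\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
On a complete graph $F$ is a constant map, so $R(1)=0$ and $\qo=1$. Let $\G$ be non-complete. Write $\partial S$ for the set of nodes outside $S$ with a neighbor in $S$. A broadcast preserves $S_0$ and $S_1$ exactly when its sender is outside $\partial S_0\cup\partial S_1$.

If $S_j\cup\partial S_j\ne\V$ for some $j$, then $\partial S_j$ is a vertex cut. Otherwise $\partial S_0\cup\partial S_1=\V$. In both cases $|\partial S_0\cup\partial S_1|\ge\kappa$. Equality holds for two components left by a minimum vertex cut. Hence $\sigma=1-\kappa/N$, and Theorem~\ref{th:cut} gives the criterion.

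(i) Lemma~\ref{lem:copy} gives $R(1)\ge1-\lambda_1/N\ge1-\kappa/N$. So $\qo=1$ forces $\lambda_1=\kappa$.

(ii) Let $n_1\ge n_2\ge\cdots$ be the sizes of the components of the complement. Split the given largest one into nonempty sets $S_0,S_1$ with no edge of $\G$ between them. This shows $\sigma\ge n_1/N$. On the other hand, a broadcast by $v$ maps $\V$ into the component of $v$, and it maps all other components to $v$ itself. So at $q=1$, two consecutive senders in different components produce consensus. The probability of no consensus at time $t$ is therefore at most $\sum_j(n_j/N)^t$, and $R(1)\le n_1/N\le\sigma$.

(iii) If $\lambda_1=\kappa$, the disconnected factor of the join is a component of the complement. By transitivity all these components have the same size, so (ii) applies.
\end{proof}

\begin{example}[Multipartite graphs and rings]
By (ii), every $q$ is Pareto optimal on stars and on all complete multipartite graphs. By (i), this fails on every ring with $N\ge5$.

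The case $N=5$ can be checked directly. Let $\phi_j$ be the average of $\Exp(x_y-x_z)^2$ over pairs at distance $j$. One step multiplies $(\phi_1,\phi_2)^*$ by
\[
I-\frac q5\begin{pmatrix}4(2-q)&-2\\ 2(1-q)&2-q\end{pmatrix}.
\]
Hence $R(q)=1-\frac q{10}\big(10-5q-\sqrt{9q^2-20q+20}\,\big)$, and $\qo\approx0.76$.
\end{example}

\subsection{Broadcast with collisions}
Call two distinct nodes $y,z$ \emph{twins} if $\neigh[y]=\neigh[z]$.

\begin{corollary}[CBGA]\label{cor:CBGA}
Consider the CBGA on a symmetric graph $\G$, with any $p\in(0,1)$. Then $\qo=1$ if and only if there are twins $y,z$ with
\begin{equation}\label{eq:twins}
R(1)=1-(d_y+1)\,p\,(1-p)^{d_y}.
\end{equation}
If $\G$ is regular, this happens if and only if $\G$ is complete.
\end{corollary}
\begin{proof}
Twins $y,z$ are merged by $F$ when exactly one node of $\neigh[y]$ is active, and are both fixed otherwise. So the right side of~\eqref{eq:twins} is at most $\sigma$, and \eqref{eq:twins} implies $\qo=1$.

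Conversely, let $R(1)=\sigma$, attained by $S_0,S_1$ with event $E$. Here $\sigma>0$, since $F$ can be the identity. Let $\mathcal C\subseteq S_0\times S_1$ be a closed class of the chain $(y,z)\mapsto(F(y),F(z))$ conditioned on $E$. The transitions within $\mathcal C$ that occur on $E$ form a matrix with spectral radius $\sigma$. This matrix is dominated entrywise by the restriction of $K$ to the communicating class containing $\mathcal C$, and $\sr(K)=\sigma$. The Perron root of an irreducible matrix is strictly monotone in its entries. Hence $\mathcal C$ is a whole communicating class of $K$, with spectral radius $\sigma$.

If $y,z$ are distinct and nonadjacent and $w\sim y$, then $(y,z)$ and $(w,z)$ communicate under $K$. Indeed, the active set $\{w,z\}$ gives one direction and the active set $\{y\}$ gives the other. The same holds for the second coordinate.

Suppose that $\mathcal C$ contains a nonadjacent pair $(y,z)$, and let $y=y_0,\dots,y_k=z$ be a shortest path. These moves show that both $(y_{k-1},z)$ and $(y,y_{k-1})$ belong to $\mathcal C$. Then $y_{k-1}\in S_0\cap S_1$, a contradiction. So all pairs in $\mathcal C$ are adjacent. If $(y,z)\in\mathcal C$ and $w\in\neigh[y]\setminus\neigh[z]$, the nonadjacent pair $(w,z)$ would also be in $\mathcal C$. By symmetry, $y$ and $z$ are twins. Hence $\mathcal C=\{(y,z)\}$, and \eqref{eq:twins} follows.

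If $\G$ is $d$-regular and not complete, then $\lambda_1\le d$. Lemma~\ref{lem:copy} gives $R(1)\ge1-\lambda_1p(1-p)^d$, which excludes~\eqref{eq:twins}. On a complete graph all pairs are twins, and \eqref{eq:twins} follows from $R(1)=\sr(K)$.
\end{proof}

\section{Large networks}\label{sec:large}
Throughout this section $\G$ is symmetric, and we are in one of two cases:
\begin{itemize}
\item the BGA, for which we set $\theta=1/N$ and $\epsilon=0$;
\item the CBGA on a regular graph, for which we set $\theta=p(1-p)^\Delta$ and $\epsilon=1$.
\end{itemize}
In both cases $\Pr[F(u)=v]=\theta$ whenever $u\sim v$. Hence $\bar L=\theta L$ and $\Exp[L(t)^*L(t)]=2\theta L$. Put
\[
\tilde L=L(t)-\epsilon\theta L,\qquad \tilde\Gamma(M)=\Exp[\tilde L^*M\tilde L],\qquad \gamma=\Delta^2+1 .
\]
Then $\tilde\Gamma(I)=2\theta L-\epsilon\theta^2L^2$. If $u,u'$ are at distance more than two, then
\begin{equation}\label{eq:local}
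\Exp[\tilde L_{uv}\tilde L_{u'v'}]=0\qquad\text{for all }v,v'.
\end{equation}
For the BGA, one of the two rows is always zero. For the CBGA, the rows are independent and centered. At most $\gamma$ nodes lie within distance two of a given node, so every $N\times N$ matrix $M\ge0$ satisfies
\begin{equation}\label{eq:diag}
\tilde\Gamma(M)\le\gamma\,(\max_uM_{uu})\,\tilde\Gamma(I)\le2\gamma\theta\,(\max_uM_{uu})\,L .
\end{equation}

Let $a_q(\lambda)=2q\theta\lambda-\epsilon q^2\theta^2\lambda^2$ and $W=\tilde\Gamma(\1\1^*)$. From~\eqref{eq:split},
\begin{align}
\LL_q(M)&=M-a_q(L)M+q^2\tilde\Gamma(M)\qquad\text{if }ML=LM,\label{eq:comm}\\
\LL_q(\Omega)&=\Omega-2q(1-q)\theta L-q^2W/N.\label{eq:Omega}
\end{align}
For $\lambda\in[0,2\Delta]$ we have $\epsilon\theta\lambda\le2/\eu$. On this interval $a_q$ is therefore increasing in $\lambda$, and
\begin{equation}\label{eq:a}
q\theta\lambda\le a_q(\lambda)\le2q\theta\lambda,\qquad
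q\,a_1(\lambda)\le a_q(\lambda)\le\Big(1-\frac{1-q}4\Big)a_1(\lambda).
\end{equation}

\subsection{Graphs of bounded degree}
The next estimate closes the gap in~\eqref{eq:old} when the degree is bounded and $\lambda_1\to0$.

\begin{proposition}[Rate]\label{prop:rate}
In either case, for $0<q<1$,
\[
\frac{1-q}{1-q+4\gamma\sqrt{\lambda_1}}\;a_q(\lambda_1)\le1-R(q)\le a_q(\lambda_1).
\]
\end{proposition}
\begin{proof}
Jensen's inequality gives $R(q)\ge(1-q\theta\lambda_1)^2$, hence the upper bound.

Next we show that $L^+_{uu}\le2/\sqrt{\lambda_1}$. Let $f$ be column $u$ of $L^+$. Then $f_u=f^*Lf$ and $\|f\|^2\le f_u/\lambda_1$. Take a simple path from $u$ to a node where $f\le0$, and sum the increments of $\max\{f,0\}^2$ along it. The Cauchy--Schwarz inequality gives $f_u^2\le2\|f\|(f^*Lf)^{1/2}\le2f_u/\sqrt{\lambda_1}$, as required.

Define $\eta\in(0,1)$ by $(1-\eta)/\eta=(1-q)/(4\gamma\sqrt{\lambda_1})$, and set
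\[
z=(1-\eta)a_q(\lambda_1),\qquad M=\Omega+z\,(a_q(L)-zI)^{-1}\Omega .
\]
For every positive eigenvalue $\lambda$ of $L$ we have $a_q(\lambda)-z\ge\eta a_q(\lambda)$. By~\eqref{eq:a},
\[
0\le M-\Omega\le2\,\frac{1-\eta}{\eta}\,\lambda_1L^+ .
\]
So the diagonal entries of $M-\Omega$ are at most $(1-q)/\gamma$. Using \eqref{eq:diag}, \eqref{eq:comm} and $\Omega\le I$,
\begin{align*}
\LL_q(M)-(1-z)M&=-a_q(L)+q^2\tilde\Gamma(\Omega)+q^2\tilde\Gamma(M-\Omega)\\
&\le-2q(1-q)\theta L+2q^2(1-q)\theta L\le0 .
\end{align*}
Hence $R(q)\le1-z$, which is the lower bound.
\end{proof}

\begin{theorem}[Location of the threshold]\label{th:bounded}
For the BGA on a symmetric graph, and for the CBGA on a regular symmetric graph,
\[
\frac{\lambda_1}{4\lambda_{\max}}-\frac\gamma N\;\le\;\qo(1-\qo)\;\le\;1-\qo\;\le\;16\sqrt\gamma\;\lambda_1^{1/4}.
\]
If the degree is bounded and $N\to\infty$, then $\qo\to1$ if and only if $\lambda_1\to0$.
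\end{theorem}
\begin{proof}
By~\eqref{eq:diag}, $0\le W\le2\gamma\theta L$. So \eqref{eq:Omega} and Proposition~\ref{prop:PF} give
\[
2q(1-q)\theta\lambda_1\le1-R(q)\le2\theta\lambda_{\max}\big(q(1-q)+\gamma/N\big).
\]
The first inequality of the theorem follows from $R(\qo)\le R(1/2)$.

For the last one, let $\xi=2\sqrt\gamma\lambda_1^{1/4}$. We may assume $\xi<1$. By Proposition~\ref{prop:rate} and~\eqref{eq:a},
\[
\Big(1-\frac{1-\qo}4\Big)a_1(\lambda_1)\ge1-R(\qo)\ge1-R(1-\xi)\ge\frac{1-\xi}{1+\xi}\,a_1(\lambda_1).
\]
Hence $1-\qo\le8\xi$.
\end{proof}

\begin{remark}[The choice $q=1/2$]\label{rem:choice}
If the degree is bounded and $\lambda_1\to0$, these estimates give $1-R(\qo)\sim2\theta\lambda_1$ and $1-R(1/2)\sim\theta\lambda_1$. The choice suggested by the one-step bound then yields half of the attainable speed. If instead $\lambda_1/\lambda_{\max}\to1$ and $\Delta^2=o(N)$, then $\qo\to1/2$. Suitable random Cayley graphs of $\Z_N$ have these two properties~\cite{AR}, so the constant in Remark~\ref{rem:half} is sharp.
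\end{remark}

\subsection{Abelian Cayley graphs}
Fix a finite set $S=-S\subseteq\Z^m\setminus\{0\}$ that generates $\Z^m$. Let $\G$ be the Cayley graph of $\Z_n^m$ generated by $S$, so that $N=n^m$. For the CBGA, fix $p$ as well. Constants may depend on $S$ and $p$.

A translation invariant matrix $M$ has eigenvalues $\hat M(\omega)=\sum_uM_{u0}\eu^{-\mathrm i\omega\cdot u}$, where $\omega$ ranges over the grid $(2\pi/n)\Z_n^m$, represented in $(-\pi,\pi]^m$. Those of $L$ are
\[
\lambda(\omega)=\sum_{s\in S}(1-\cos\omega\cdot s)\asymp|\omega|^2 .
\]
Thus $\lambda_1\asymp n^{-2}$, and
\begin{equation}\label{eq:h}
h:=\frac1N\sum_{\omega\ne0}\frac{\lambda_1}{\lambda(\omega)}\asymp
\begin{cases}N^{-1},&m=1,\\ N^{-1}\log N,&m=2,\\ N^{-2/m},&m\ge3.\end{cases}
\end{equation}
Define $\eta=\eta(q)$ by $1-R(q)=(1-\eta)\,a_q(\lambda_1)$.

\begin{lemma}\label{lem:secular}
Fix $q_0\in(0,1)$. For $n$ large enough, and uniformly in $q\in[q_0,1)$, we have $0<\eta<1$ and
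\begin{equation}\label{eq:secular}
(1-\eta)\Big(\frac1{N\eta}+h\Big)\asymp1-q+\frac1N .
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta=1-R(q)>0$. The adjoint of $\LL_q$ has a nonzero eigenvector $X=\Omega X\Omega\ge0$ with eigenvalue $R(q)$. Averaging over translations, we may take $X$ translation invariant. Put $Y=\Exp[\tilde LX\tilde L^*]$ and $y=Y_{00}$. The eigenvalue equation reads
\begin{equation}\label{eq:eig}
\big(a_q(\lambda(\omega))-\delta\big)\hat X(\omega)=q^2\hat Y(\omega),\qquad\omega\ne0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:y}
Ny=\tr(\tilde\Gamma(I)X)\asymp\theta\tr(LX)>0,\qquad \hat Y(0)=\tr(WX)/N .
\end{equation}

\emph{Step 1: $\hat Y\asymp y$ near the origin.}
The entries of $Y\ge0$ are bounded in modulus by $y$, and by~\eqref{eq:local} they vanish beyond distance two. So $\hat Y$ is a trigonometric polynomial of bounded degree, and it is $C_1y$-Lipschitz for a constant $C_1$. On the grid it has mean $y$ and satisfies $0\le\hat Y\le\gamma y$.

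For large $n$ we have $\hat W=\theta w$, where $w$ is a nonzero trigonometric polynomial independent of $n$, with $w(0)=0$. For the BGA this holds because $W=\theta L^2$. For the CBGA, $W$ is the covariance matrix of the column sums of $L(t)$. Each such sum is nonconstant and depends only on the activity of the nodes within distance two.

The zero set of $w$ has measure zero. So there is $c>0$ such that, for large $n$, at most a fraction $1/(2\gamma)$ of the grid lies in $\{|w|\le c\}$. As $w\ge0$ on the grid, it follows that $N^{-1}\sum_\omega w\hat Y\ge cy/2$. By~\eqref{eq:a} and~\eqref{eq:eig}, $\hat X\ge q_0^2\hat Y/(4\Delta\theta)$ at all nonzero frequencies. Hence
\[
\hat Y(0)=\frac\theta N\sum_{\omega\neq0}w(\omega)\hat X(\omega)\ge\frac{q_0^2c}{8\Delta}\,y .
\]
By the Lipschitz bound, $\hat Y\asymp y$ on a fixed neighborhood $\mathcal U$ of the origin. For large $n$, $\mathcal U$ contains a frequency $\omega_1$ with $\lambda(\omega_1)=\lambda_1$. Then \eqref{eq:eig} gives $\delta<a_q(\lambda_1)$, so $0<\eta<1$.

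\emph{Step 2: two evaluations of $\Psi=\delta\tr X/(q^2Ny)$.}
Pairing~\eqref{eq:Omega} with $X$ gives
\[
\delta\tr X=2q(1-q)\theta\tr(LX)+q^2\hat Y(0).
\]
By~\eqref{eq:y} and Step 1, $\Psi\asymp1-q+1/N$. On the other hand, \eqref{eq:eig} gives
\[
\Psi=\frac1N\sum_{\omega\ne0}\frac{\hat Y(\omega)}y\,\psi(\omega),\qquad
\psi(\omega)=\frac{\delta}{a_q(\lambda(\omega))-\delta}.
\]
By~\eqref{eq:a}, $\psi(\omega)\ge(1-\eta)\lambda_1/(2\lambda(\omega))$ for all $\omega\neq0$, and $\psi(\omega)\le4(1-\eta)\lambda_1/\lambda(\omega)$ when $\lambda(\omega)\ge4\lambda_1$. Only a bounded number of frequencies have $\lambda(\omega)<4\lambda_1$. For them $\psi\le(1-\eta)/\eta$, with equality at $\omega_1$.

Finally, $\mathcal U$ carries a fixed fraction of the sum defining $h$. Indeed, it contains a fixed fraction of the grid, while $1/\lambda$ is bounded below everywhere and bounded above outside $\mathcal U$. Therefore $\Psi\asymp(1-\eta)(1/(N\eta)+h)$.
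\end{proof}

\begin{theorem}[Lattices]\label{th:lattice}
Fix $S\subseteq\Z^m$ as above, and $p$ in the case of the CBGA. For both algorithms, as $N=n^m\to\infty$,
\[
1-\qo=\begin{cases}\Theta(N^{-1/2}),&m\le4,\\ \Theta(N^{-2/m}),&m\ge4.\end{cases}
\]
Moreover, for each fixed $q\in(0,1)$, $\;1-R(q)=a_q(\lambda_1)\big(1-\Theta(1/N)\big)$.
\end{theorem}
\begin{proof}
For fixed $q$ the right side of~\eqref{eq:secular} has order one, while $h\to0$. Thus $\eta\asymp1/N$, which is the second claim.

Let $b=N^{-1/2}+h$. By~\eqref{eq:h}, it remains to show that $1-\qo\asymp b$. We use Lemma~\ref{lem:secular} with $q_0=1/\eu$. It applies to $\qo$ for large $n$, by Theorem~\ref{th:pareto} and Corollaries~\ref{cor:BGA} and~\ref{cor:CBGA}.

At $q=1-C_2b$, with $C_2$ a large constant, \eqref{eq:secular} gives $1/(N\eta)+h\ge2b$. Thus $\eta\le1/(Nb)\le b$. Comparing this $q$ with $\qo$ and using~\eqref{eq:a},
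\[
\big(1-\eta(\qo)\big)\Big(1-\frac{1-\qo}4\Big)\ge(1-b)(1-C_2b).
\]
Hence $1-\qo=O(b)$ and $\eta(\qo)=O(b)$. Inserting the latter bound into~\eqref{eq:secular} gives, for some $c'>0$,
\[
1-\qo+\frac1N\ge c'\Big(\frac1{Nb}+h\Big)\ge\frac{c'b}4 .
\]
The last step follows by considering $h\ge N^{-1/2}$ and $h<N^{-1/2}$ separately. Since $1/N=o(b)$, the proof is complete.
\end{proof}

Both powers of $\lambda_1$ in Theorem~\ref{th:bounded} are therefore sharp: $1-\qo\asymp\lambda_1^{1/4}$ for $m=1$, and $1-\qo\asymp\lambda_1$ for $m\ge4$.

\begin{example}[Ring graph]
Here $\lambda_1=4\pi^2N^{-2}+O(N^{-4})$. For fixed $p,q\in(0,1)$, Theorem~\ref{th:lattice} gives
\begin{align*}
R&=1-8\pi^2q\,N^{-3}+\Theta(N^{-4})&&\text{for the BGA},\\
R&=1-8\pi^2q\,p(1-p)^2N^{-2}+\Theta(N^{-3})&&\text{for the CBGA}.
\end{align*}
These are the expansions proposed in~\cite{FF} on numerical grounds. Each fixed $q$ is Pareto optimal on all sufficiently large rings. On each large ring, however, an interval of values of length $\Theta(N^{-1/2})$ is not.
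\end{example}

\begin{remark}[Beyond the threshold]
The discarded interval is short, but the loss of speed inside it can be large. Letting $q\uparrow1$ in~\eqref{eq:secular} shows first that $\eta(1)$ is bounded away from zero, and then that $1-\eta(1)\asymp1/(Nh)$. So the ratio $(1-R(\qo))/(1-R(1))$ has order $\log N$ for $m=2$ and $N^{1-2/m}$ for $m\ge3$. This agrees with the time scales of the voter model on tori~\cite{Cox}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
On every strongly connected network, with or without collisions, the mixing parameter trades accuracy for speed up to a single threshold $\qo$. Beyond it, both objectives get worse. The threshold equals one exactly when the rate of pure copying is given by a cut. On large symmetric graphs of bounded degree, regular in the presence of collisions, it approaches one exactly when the algebraic connectivity vanishes.

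Two questions remain open. The infimum of $\qo$ over all copying schemes lies in $[1/\eu,1/2]$, by Theorem~\ref{th:pareto} and Remark~\ref{rem:choice}, but we have not determined it. Also, we have kept the broadcasting probability fixed, and it would be useful to describe the Pareto set of the CBGA in the two variables $(p,q)$.

\end{document}
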